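# Experimenting Under Congestion in a Large Market: Minimax Rates from a Single Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We study price experiments in a congested service system of size $n$ that is observed once, over a fixed horizon. Demand is an unknown function of time, congestion and price. It is twice differentiable in the last two arguments and strictly decreasing in price. Congestion responds to admissions through a known linear kernel, as in a network of infinite-server stations. Let $r$ be the number of service stages through which admissions act on congestion. Let $\beta$ be the $L^2$-smoothness in time of status-quo demand and of its sensitivity to congestion. Over all adaptive designs that keep prices within $\zeta$ of the status quo, we show that the minimax error for the policy gradient is of order
$$\min\big\{1,\ \zeta^{-1}n^{\frac{r}{2\beta+1}-\frac12}+n^{-1/4}\big\}.$$
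For fixed $\zeta$, a single run therefore permits uniformly consistent estimation if and only if $\beta>r-1/2$. With one stage, demand must be smoother than Brownian motion. User-level randomization around the status-quo price is never uniformly consistent in this regime. The optimal design, which uses knowledge of $\beta$, perturbs congestion much faster than the system can relax. It needs no stationarity or mixing and, with slightly different tuning, yields asymptotically valid confidence intervals.

## 1 Introduction

A price change in a congested service system has two effects. It changes the decision of the customer who sees it, and it changes the congestion that later customers find. An operator needs the total of the two, while a comparison between treated and untreated customers measures only the first.

Li, Johari, Kuang and Wager (2023) showed how a queueing model can close this gap. In a Markovian queue, the policy gradient is a weighted sum of direct effects, and the weights can be learned from the queue's own fluctuations. Randomizing prices across users is then asymptotically as accurate as running a switchback. They suggest this as a general approach to experimentation. They also note that, when demand is non-stationary, they know of no simple rule for choosing the time scale of the design or of the analysis.

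Their guarantees, like the standard ones for switchbacks, come from a long horizon. A large platform is often in the opposite position: it has very many customers, and a short window whose demand pattern will not recur. Size makes direct effects easy to measure. But it also suppresses the fluctuations from which the weights are learned, and it does not average out shifts in demand that affect everyone at once.

This paper asks whether many customers can substitute for time. We determine when they can, at what rate, and with which design.

### 1.1 Overview of Main Results

We consider a market of size $n$ over a fixed horizon, in which congestion responds linearly to admissions and joining behavior is nonparametric. Theorem 1 gives the minimax error over all adaptive designs and all estimators, up to constants, for every $n$ and every price range $\zeta\le1$.

The rate depends on the smoothness $\beta$ of demand in time and on the depth $r$ of the service process. For fixed $\zeta$ there are three regimes.

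- If $\beta\le r-1/2$, no experiment is uniformly consistent.
- If $r-1/2<\beta<2r-1/2$, the error is of order $n^{r/(2\beta+1)-1/2}$. The bottleneck is learning how demand responds to congestion.
- If $\beta\ge2r-1/2$, the error is of order $n^{-1/4}$. This is what estimating a price derivative would cost with no interference at all.

The optimal design adds small pulses with random signs to the congestion level. Each pulse lasts for a time of order $n^{-1/(2\beta+1)}$. The pulses serve as an instrument for congestion and supply the weights in a weighted direct effect estimator. Theorem 2 gives a central limit theorem for this estimator, with a feasible standard error.

Theorems 3 and 4 show what familiar designs lose. If the average offered price stays at the status quo, as in user-level randomization, the worst-case error does not vanish for any estimator. This holds even when status-quo demand is constant. In the middle regime above, a switchback cannot be rate-optimal unless it switches at least of order $n^{1/(2\beta+1)}$ times.

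### 1.2 Literature Review

**Experiments in dynamic systems.** Glynn, Johari and Rasouli (2020), Farias et al. (2022) and Li et al. (2023) study stationary Markov systems. The last paper also proves consistency under widely spaced change points. For non-stationary systems, Hu and Wager (2022) obtain error $\sqrt{\log T/T}$ under geometric mixing, and Johari, Peng and Xing (2025) analyze truncated policy gradients. A recent preprint on "quickback" experiments (arXiv:2612.32477) combines such estimators with rapid switching. Bojinov, Simchi-Levi and Zhao (2023) and Hu (2026) optimize switchbacks under finite carryover.

The guarantees in this literature require a horizon that is long relative to the carryover time. Pankratev (2026) stresses that, under aggregate shocks, adding observations within each period leaves a variance floor for the usual switchback analysis. Our horizon is fixed and may be shorter than the carryover time.

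**Experiments in large markets.** Johari et al. (2022) quantify the bias of unit-level designs in a mean-field booking model. Wager and Xu (2021) and Munro, Wager and Xu (2021) recover equilibrium effects from small unit-level perturbations. The latter paper also explains why a standard randomized trial does not suffice. Their mediator is a price, which can be perturbed for one unit at a time, whereas ours is a shared state that must actually be moved.

Closest in aim are Shirani and Bayati (2023), who estimate total effects in one large system by varying the treated fraction over time. Their consistency result assumes parametric dynamics with a time-invariant mean interference pattern. To our knowledge, no earlier work gives a minimax rate, or a threshold for consistency, for a single run with nonparametric time-varying demand.

**Stochastic systems and control.** Our model is a nonlinear mean-field Hawkes process (Delattre, Fournier and Hoffmann, 2016). Probing a system at frequencies where disturbances are weak is a classical principle of input design (Mehra, 1974; Ljung, 1999). Our steering rule is a sliding-mode controller (Utkin, 1977), close in spirit to the biased coin of Efron (1971). Our estimator uses a one-step correction (Bickel et al., 1993).

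## 2 A Large-Market Model of Congestion

Fix a horizon $T>0$, a status-quo price $p$ and a constant $B\ge10$. Potential customers arrive as a Poisson process of rate $nB$. A customer who arrives at time $t$ and is offered price $q$ joins with probability $\lambda(t,X(t-),q)/B$, where $X$ is the congestion level. Let $N(t)$ count admissions.

A *design* draws each customer's price from a distribution $\nu_t$ on $[p-\zeta,p+\zeta]$, where $0<\zeta\le1$. This distribution may depend on a random seed and on everything observed before $t$: arrivals, prices, decisions, service events and congestion. We write
$$\bar q(t)=\int(q-p)\,\nu_t(dq)$$
for the average price deviation.

For a kernel $k$, let $Kg(t)=\int_0^tk(t-s)g(s)\,ds$, and define $K\,d\mu$ likewise for a measure $\mu$. The adjoint is $K^*g(t)=\int_t^Tk(s-t)g(s)\,ds$.

**Assumption 1 (Linear service response).** $X(t)$ is determined by the admission times up to $t$ and by independent service randomness, and
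$$X=x_{\rm in}+K\,dN/n+\xi. \tag{1}$$
Here $x_{\rm in}$ is bounded and deterministic. The kernel $k\ge0$ is known and infinitely differentiable on $[0,\infty)$. For an integer $r\ge1$, called the *depth*, $k^{(i)}(0)=0$ for $i<r-1$ and $k^{(r-1)}(0)>0$. There is a constant $C$ such that, for all $n$, all designs and all measurable $\lambda$ with values in $[0,B]$,
$$\sup_t\mathbb E\,\xi(t)^2\le \frac Cn,\qquad \mathbb E\int_0^{T-s}\big(\xi(t+s)-\xi(t)\big)^2dt\le \frac{Cs}n\quad(0<s<T). \tag{2}$$

**Example 1 (Service networks).** Admitted customers move independently through an initially empty network of infinite-server stations, with Markov routing and exponential service. Let $nX$ count the customers at a designated set of stations. Then $k(t)$ is the probability of being at such a station $t$ time units after admission. The depth $r$ is the number of stations on the shortest route into the set.

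If riders respond to the number of busy drivers, then $r=1$. If orders are first prepared and then delivered, and customers respond to the number of busy couriers, then $r=2$. A single station with any smooth service-time distribution is also covered, with $r=1$. Appendix A.2 verifies (2).

**Example 2 (A backlogged server).** Take the queue of Li et al. (2023) with service rate $n\mu$, and let $nX$ be its length. Until the queue first empties, it coincides with model (1) for $k\equiv1$, $x_{\rm in}(t)=X(0)-\mu t$ and $\xi$ a rescaled centered Poisson process. Here $r=1$.

### 2.1 The policy gradient

At a constant price $q$, the large-market admission rate is the solution of
$$y(t)=\lambda\big(t,x_{\rm in}(t)+Ky(t),q\big).$$
Let $V(q)=T^{-1}\int_0^Ty(t)\,dt$. Our estimand is $\tau=V'(p)$.

Write $y_0$ for the solution at $q=p$, and set $x_0=x_{\rm in}+Ky_0$. The direct effect of price and the sensitivity to congestion are
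$$a(t)=\partial_q\lambda(t,x_0(t),p),\qquad b(t)=\partial_x\lambda(t,x_0(t),p).$$

Fix $\beta,L>0$. Let $\mathcal N^\beta$ consist of the functions on $[0,T]$ of the form $c+g$, where $c$ is a constant and $g\in L^2(\mathbb R)$ has Fourier transform satisfying
$$\int_{|\omega|\ge R}|\hat g(\omega)|^2d\omega\le L^2(1+R)^{-2\beta}\qquad\text{for all }R\ge0 .$$
This is a Nikol'skii class. Up to scaling, it contains the $\beta$-Hölder functions. For $\beta=1/2$ it also contains Brownian paths.

**Assumption 2 (Demand).** The measurable function $\lambda:[0,T]\times\mathbb R\times[p-1,p+1]\to[1/B,B]$ is twice continuously differentiable in $(x,q)$. Its first and second partial derivatives in $(x,q)$ are bounded by $B$ in absolute value, and $\partial_q\lambda\le-1/B$. Moreover, $y_0,b\in\mathcal N^\beta$.

We denote this class by $\Lambda^\beta$. The direct effect $a$ may vary arbitrarily in time. The sensitivity $b$ may have either sign, and the system need not be stable.

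Define $y_1$, $x_1$ and $D$ by the Volterra equations
$$y_1=a+bKy_1,\qquad x_1=Ky_1,\qquad D=1+K^*(bD). \tag{3}$$
Differentiating in $q$ shows that $y_1$ and $x_1$ are the price derivatives of admissions and congestion. Since $\langle D,a\rangle=\langle D-K^*(bD),y_1\rangle$, we obtain
$$\tau=\frac1T\int_0^Ty_1(t)\,dt=\frac1T\int_0^TD(t)a(t)\,dt. \tag{4}$$
This is the time-varying counterpart of the weighted direct effect formula of Li et al. The weight $D(t)$ is the net number of admissions produced by one extra admission at time $t$. It depends on demand only through $b$.

**Remark 1.** In Example 1, the exact gradient of $\mathbb E N(T)/(nT)$ differs from $\tau$ by $O(n^{-1/2})$ (Appendix A.2). This is negligible relative to all rates below.

### 2.2 The probing design and its estimator

The design has two parameters, a block length $h=T/J\le1$ and an amplitude $\eta>0$. Let $I_1,\dots,I_J$ be the blocks, and let $\bar t\in[0,1]$ be the relative position of $t$ in its block. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$. Draw independent uniform signs $\varepsilon_j$, and define the *probe*
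$$u(t)=\eta\,\varepsilon_j\psi(\bar t),\qquad t\in I_j .$$

Let $f$ solve $Kf=u$. Differentiating $r$ times turns this into
$$k^{(r-1)}(0)f(t)+\int_0^tk^{(r)}(t-s)f(s)\,ds=u^{(r)}(t).$$
This equation has a unique solution, with $\|f\|_\infty\le C\eta h^{-r}$. We can therefore fix $c_0\le1/2$ such that
$$\eta\le c_0\zeta h^r\quad\Longrightarrow\quad\|f\|_\infty\le\zeta/(8B). \tag{5}$$
We always take $\eta\le c_0\zeta h^r$.

**Design.** Each customer is offered $p+\eta$ with probability $1/4$, $p-\eta$ with probability $1/4$, and a *steering price* with probability $1/2$. Let $N^+$, $N^-$ and $N^{\rm s}$ count admissions in the three arms, and set
$$\Delta(t)=\frac{N^{\rm s}(t)-N^+(t)-N^-(t)}{n}-\int_0^tf(s)\,ds .$$
The steering price is $p+\zeta$ if $\Delta(t-)>0$, and $p-\zeta$ otherwise. The steering arm thus supplies the extra flow $f$, even though the price elasticity is unknown.

**Estimator.** Define
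$$Y=\frac{2(N^++N^-)}{n},\qquad A=\frac{2(N^+-N^-)}{n\eta}.$$
The increments of $Y$ measure demand at price $p$, and those of $A$ measure $a$. We proceed in three steps.

*(i) Local instrumental variables.* Let $m=\lfloor\beta\rfloor+2$, and let $\mathcal P_m$ be the polynomials of degree less than $m$. For a signed measure $\mu$ on $I_j$, minimize
$$\int_{I_j}(Q+uP)^2dt-2\int_{I_j}(Q+uP)\,d\mu\qquad\text{over }Q\in\mathcal P_{2m},\ P\in\mathcal P_m,$$
and let $\Pi_j\mu$ be the minimizing $P$. We identify a function $g$ with the measure $g\,dt$.

Define an operator on $\mathcal P_m$ by $H_jP=\Pi_j(P\cdot K\,dY)$. Equip $\mathcal P_m$ with the supremum norm on $I_j$. On $I_j$, set
$$\hat b=(I+H_j)^{-1}\Pi_j(dY)\quad\text{if }\|H_j\|\le\tfrac12,\qquad\hat b=0\quad\text{otherwise}.$$
This regresses demand on the reconstructed congestion $u+K\,dY$, with polynomial controls and the probe as instrument.

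*(ii) Weights.* Let $\phi_0,\phi_1,\dots$ be the orthonormal cosine basis of $L^2[0,T]$, and put
$$\|\mu\|_*^2=\sum_{i\ge0}(1+i)^{-3/2}\Big(\int\phi_i\,d\mu\Big)^2 .$$
The set $\mathcal B=\{g:|g|\le B\}$ is convex and compact in this Hilbert norm. Let $\tilde a$ and $\tilde b$ be the projections of $dA$ and $\hat b$ onto $\mathcal B$. Solve (3) with $(\tilde a,\tilde b)$ in place of $(a,b)$ to obtain $\tilde D$ and $\tilde x_1$.

*(iii) Corrected weighted direct effect.* Set
$$\hat\tau=\frac1T\int_0^T\tilde D\,dA+\frac1T\int_0^T\tilde D\,\tilde x_1\,(\hat b-\tilde b)\,dt. \tag{6}$$

The design and the estimator use only admission times and arm labels. They do not require observing congestion or the customers who leave.

## 3 Asymptotic Behavior in Large Markets

From now on, $c$ and $C$ denote positive constants that depend only on $T,B,L,\beta,k,\psi$ and the constant in (2). In particular, they do not depend on $n$ or $\zeta$. Let
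$$h_n=n^{-1/(2\beta+1)},\qquad\rho_n=\frac1{\zeta\sqrt n\,h_n^r}=\zeta^{-1}n^{\frac r{2\beta+1}-\frac12}.$$

**Theorem 1 (Minimax rate).** *Under Assumption 1, for all $n\ge1$ and $0<\zeta\le1$,*
$$c\min\{1,\rho_n+n^{-1/4}\}\le\inf_{\text{designs, estimators}}\ \sup_{\lambda\in\Lambda^\beta}\mathbb E|\hat\tau-\tau|\le C\min\{1,\rho_n+n^{-1/4}\}.$$
*Whenever $\rho_n+n^{-1/4}$ is below a sufficiently small constant, the upper bound is attained by the probing design and (6), with $J=\lceil T/h_n\rceil$ and $\eta=\min\{c_0\zeta h^r,n^{-1/4}\}$.*

**Remark 2 (Where the rate comes from).** Changing prices by $\zeta$ for a time $h$ moves congestion by about $\zeta h^r$. The response competes with sampling noise of size $n^{-1/2}$. It also competes with the variation of $y_0$ at scale $h$. That variation has size $h^\beta$, and averaging over $1/h$ random signs reduces it to $h^{\beta+1/2}$. The error is therefore about
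$$\frac{n^{-1/2}+h^{\beta+1/2}}{\zeta h^r}.$$
Short pulses help exactly when $\beta+1/2>r$, and the two terms balance at $h_n$.

For fixed $\zeta$, the rates are as follows.

| Depth | Error does not vanish | An intermediate case | Error $n^{-1/4}$ |
|---|---|---|---|
| $r=1$ | $\beta\le1/2$ | $n^{-1/6}$ at $\beta=1$ | $\beta\ge3/2$ |
| $r=2$ | $\beta\le3/2$ | $n^{-1/10}$ at $\beta=2$ | $\beta\ge7/2$ |

### 3.1 Variance estimators and confidence intervals

For a bounded function $g$, let $v_g$ be the function determined by
$$\int_{I_j}g\cdot\Pi_j\mu\,dt=\int_{I_j}v_g\,d\mu\qquad\text{for all }j\text{ and }\mu .$$
Define
$$\hat\sigma^2=\frac2{nT^2}\int_0^T\Big(v_{\tilde D\tilde x_1}^2+\frac{\tilde D^2}{\eta^2}\Big)dY .$$

**Theorem 2 (Central limit theorem).** *Let Assumption 1 hold and fix $\lambda\in\Lambda^\beta$. Run the probing design with $\eta\le c_0\zeta h^r$, and suppose that $nh^{2\beta+1}\to0$, $n\eta^2\to\infty$ and $n\eta^4\to0$. Then*
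$$(\hat\tau-\tau)/\hat\sigma\Rightarrow\mathcal N(0,1),$$
*and $\hat\sigma$ is of exact order $1/(\eta\sqrt n)$ in probability.*

Suppose that $\zeta$ is fixed and $\beta>r-1/2$. We may then take $h$ and $\eta$ smaller than in Theorem 1 by slowly diverging factors. The intervals $\hat\tau\pm z_{\alpha/2}\hat\sigma$ have asymptotic coverage $1-\alpha$ at each $\lambda\in\Lambda^\beta$, and their length exceeds the minimax rate by an arbitrarily slowly growing factor.

## 4 User-Level Randomization and Switchbacks

The next two results hold for every estimator, including those that use the full congestion path and the customers who leave.

**Theorem 3 (User-level randomization).** *Under Assumption 1, suppose that the design has $\bar q\equiv0$. Then, for every $n$ and every estimator,*
$$\sup_{\lambda\in\Lambda^\beta}\mathbb E|\hat\tau-\tau|\ge c .$$
*The bound also holds over the subclass on which $y_0$, $a$ and $b$ are constant in time. If $k$ is integrable on $[0,\infty)$, the limit inferior as $n\to\infty$ of the supremum over $\Lambda^\beta$ is at least a positive constant that does not depend on $T\ge1$.*

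This does not conflict with Li et al. (2023). They fix the system and let $T\to\infty$ and $\zeta\to0$, so that the error in the weights is negligible. In a large market with $\bar q\equiv0$, congestion deviates from its status-quo path by only about $n^{-1/2}$. That is the size of the sampling noise in demand, and so the weights cannot be learned consistently.

**Theorem 4 (Switchbacks).** *Under Assumption 1, suppose that $\bar q$ is piecewise constant with at most $S\ge1$ jumps. The times and levels may be chosen adaptively. Then every estimator satisfies the following.*

1. *If $\beta<r$, then $\sup_{\Lambda^\beta}\mathbb E|\hat\tau-\tau|\ge c(1+\zeta^2S)^{-1/2}$.*
2. *If $\beta>r-1/2$ and $\alpha=\min\{1,\beta+1/2-r\}$, then $\sup_{\Lambda^\beta}\mathbb E|\hat\tau-\tau|\ge c\min\{1,\rho_n(Sh_n)^{-\alpha/2}\}$.*

Fix $\zeta$. For $r-1/2<\beta<r$, a switchback with a fixed interval length is not uniformly consistent, although probing is. For $r-1/2<\beta\le2r-1/2$, the optimal rate requires $S\ge c/h_n$.

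## 5 Implications for Practice

Switchback intervals are usually chosen long enough for carryover to die out. When the service process is known and the market is large, our results point the other way. The block length $h_n$ is set by market size and by the smoothness of demand, and it eventually falls far below the service time. Carryover is computed from (3), so there is no need to wait for it. The experiment is also gentle on the system, since congestion stays within $O(\eta+n^{-1/2})$ of its status-quo path.

User-level randomization remains the right tool for direct effects. In a large market it must be supplemented by aggregate variation that reveals the weights. How well this can work depends on the depth: each extra stage between admission and the congestion that customers see raises the smoothness threshold by one.

The results have limits. They concern one price, one congestion index and a known linear service response, so they exclude a server that moves between backlog and idleness. The optimal tuning uses $\beta$, and we do not address adaptation. Constants are not sharp and may grow quickly with $T$. Finally, the impossibility result for $\beta\le r-1/2$ concerns the whole class. Special subclasses, such as demand with a few change points, may be easier.

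## 6 Proofs of Theorems 1–4

We multiply $k$ by a smooth cutoff with values in $[0,1]$ that equals one on $[0,T]$. This changes nothing on $[0,T]$, and integration by parts gives $|\hat k(\omega)|\le C(1+|\omega|)^{-r}$.

We call any process that satisfies (2) a *noise process*. Write $|g|_j$ for the root mean square of $g$ on $I_j$. Let $d_j(g)=\min_{P\in\mathcal P_m}|g-P|_j$, and let $\operatorname{avg}$ denote the average over blocks. Lemmas 1–3 are in Appendix A.1.

### 6.1 Proof of Theorem 1: upper bound

**Proposition 1.** *Let $\rho=(n^{-1/2}+h^{\beta+1/2})/\eta$. There is $h_0>0$ such that, if $h\le h_0$, $\eta\le c_0\zeta h^r$ and $\rho\le1$, then $\mathbb E|\hat\tau-\tau|\le C(\rho+\eta)$ for all $\lambda\in\Lambda^\beta$.*

With the tuning in Theorem 1, $\rho+\eta\le C(\rho_n+n^{-1/4})$. If $h>h_0$ or $\rho>1$, then $\rho_n+n^{-1/4}\ge c$. In that case the estimator $0$ suffices, because $|\tau|\le C$. It remains to prove the proposition. Its hypotheses imply $n^{-1/2}\le\eta\le h$.

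**Step 1: The steering error.** Let $\bar\lambda(t)$ be the average of $\lambda(t,X(t-),p+\eta)$ and $\lambda(t,X(t-),p-\eta)$. The drift of $\Delta$ is
$$\tfrac12\lambda(t,X(t-),\text{steering price})-\tfrac12\bar\lambda(t)-f(t).$$
We have $\eta\le\zeta/2$ and $\partial_q\lambda\le-1/B$. By (5), the drift is at most $-\zeta/(8B)$ when $\Delta(t-)>0$, and at least $\zeta/(8B)$ otherwise.

Let $M^\Delta$ be the martingale part of $\Delta$. If $\Delta(t)>0$, decompose $\Delta$ from the last time $s$ at which it was nonpositive, noting that $\Delta(s)\le1/n$. Argue symmetrically if $\Delta(t)<0$. This gives
$$\sup_t|\Delta(t)|\le\frac1n+\sup_{s\le t}\Big\{|M^\Delta(t)-M^\Delta(s)|-\frac{\zeta(t-s)}{8B}\Big\}. \tag{7}$$
By Doob's inequality, $\mathbb E\sup\Delta^2\le C/n$. Integration by parts gives $|K\,d\Delta|\le C\sup|\Delta|$. Hence $\Xi=\xi+K\,d\Delta$ satisfies $\sup_t\mathbb E\,\Xi(t)^2\le C/n$.

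**Step 2: Congestion.** Write $dY=\bar\lambda\,dt+dM$, where the martingale $M$ has predictable variation growing at rate at most $C/n$. Let $Z=X-x_0$. Since $dN/n=dY+f\,dt+d\Delta$,
$$Z=u+K\,dY-Ky_0+\Xi=u+K(\bar\lambda-y_0)+K\,dM+\Xi. \tag{8}$$
Also $|\bar\lambda-y_0|\le B(|Z|+\eta)$. Gronwall's inequality yields
$$|Z|\le C\eta+\Theta,\qquad\sup_t\mathbb E\,\Theta(t)^2\le C/n, \tag{9}$$
where $\Theta=|K\,dM+\Xi|+C\|K\,dM+\Xi\|_1$. In particular, $\mathbb EZ(t)^2\le C\eta^2$. By Taylor's theorem,
$$\bar\lambda=y_0+bZ+R_2,\qquad|R_2|\le C(Z^2+\eta^2).$$

**Step 3: The local regressions.** If $Q+\psi P=0$ on $[0,1]$, then $Q$ vanishes near $0$, and so $Q=P=0$. The least-squares problem is therefore nonsingular. For a fixed bounded kernel $\gamma$, polynomial in its first argument,
$$\Pi_j\mu(t)=\frac{\varepsilon_j}{\eta h}\int_{I_j}\gamma(\bar t,\bar s)\,\mu(ds). \tag{10}$$
Moreover, $\Pi_jQ=0$ for $Q\in\mathcal P_{2m}$, and $\Pi_j(uP)=P$ for $P\in\mathcal P_m$. It follows that
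$$\|\Pi_j(Pg)\|\le C\|P\|\,d_j(g)/\eta\qquad(P\in\mathcal P_m). \tag{11}$$

We first bound $H_j$. Split $K\,dY=Ky_0+K\,dM+Kg$, with $g=\bar\lambda-y_0$. Lemmas 1 and 2 give
$$\operatorname{avg}d_j(Ky_0)^2\le Ch^{2\beta+2},\qquad\mathbb E\operatorname{avg}d_j(K\,dM)^2\le Ch/n .$$
Since $|(Kg)'|\le C(|g|+\|g\|_1)$, (9) gives $d_j(Kg)\le Ch(\eta+|\Theta|_j+\|\Theta\|_1)$. Thus, by (11),
$$\|H_j\|\le C_1h+\chi_j,\qquad\mathbb E\operatorname{avg}\chi_j^2\le Ch\rho^2, \tag{12}$$
for a constant $C_1$ and nonnegative random variables $\chi_j$. Take $h_0=\min\{1,1/(4C_1)\}$.

Let $P_j$ be the $L^2(I_j)$ projection of $b$ onto $\mathcal P_m$, and let $P$ be the resulting piecewise polynomial. Then $\|P_j\|\le C$, and $\|b-P\|_2\le Ch^\beta$ by Lemma 1. We have $(I+H_j)P_j=\Pi_j\big(P_j(u+K\,dY)\big)$, and (8) says that $u+K\,dY=Z+Ky_0-\Xi$. Hence
$$\Pi_j(dY)-(I+H_j)P_j=e_j+w_j+o_j,$$
where
$$e_j=\Pi_j(y_0\,dt+dM),\qquad w_j=\Pi_j(P_j\Xi),\qquad o_j=\Pi_j\big((b-P_j)Z+R_2-P_jKy_0\big).$$
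By (10), (11) and Lemma 1,
$$\mathbb E\operatorname{avg}\|e_j\|^2\le\frac C{\eta^2}\Big(h^{2\beta}+\frac1{nh}\Big)\le\frac{C\rho^2}h,\qquad\mathbb E\operatorname{avg}\|w_j\|^2\le C\rho^2,$$
$$\mathbb E\operatorname{avg}\|o_j\|\le\frac C\eta\big(h^\beta\eta+\eta^2+h^{\beta+1}\big)\le C(\eta+\rho\sqrt h).$$
The last step uses $h^\beta\le\rho\eta/\sqrt h\le\rho\sqrt h$.

If $\|H_j\|\le1/2$, then $\hat b-P_j=(I+H_j)^{-1}(e_j+w_j+o_j)$ on $I_j$. Otherwise $\hat b=0$ on $I_j$, and $\chi_j>1/4$ by (12). In both cases,
$$\|\hat b-P_j-e_j-w_j\|\le2\|H_j\|\big(\|e_j\|+\|w_j\|\big)+2\|o_j\|+C\chi_j .$$
Let $e$ and $w$ be the piecewise polynomials formed from the $e_j$ and $w_j$. The Cauchy–Schwarz inequality and (12) give
$$\mathbb E\|\hat b-b-e-w\|_1\le C(\rho\sqrt h+\rho^2+\eta). \tag{13}$$

**Step 4: Bounds in the weak norm.** For deterministic $g$ with $|g|\le1$,
$$\langle g,e\rangle=\int v_gy_0\,dt+\int v_g\,dM .$$
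By (10), $|v_g|\le C/\eta$, and on $I_j$ the function $v_g$ is $\varepsilon_j$ times a deterministic function. It is also orthogonal to $\mathcal P_{2m}$ on each block.

The first integral is therefore $\sum_j\varepsilon_jc_j$, with deterministic $|c_j|\le Ch\,d_j(y_0)/\eta$. The second is a martingale integral, because the signs are drawn at time zero. So
$$\mathbb E\Big(\int v_gy_0\,dt\Big)^2\le\frac{Ch^{2\beta+1}}{\eta^2},\qquad\mathbb E\Big(\int v_g\,dM\Big)^2\le\frac C{n\eta^2}. \tag{14}$$
Applying this to the uniformly bounded functions $\phi_i$ gives $\mathbb E\|e\|_*^2\le C\rho^2$.

Similarly,
$$dA=\big(a+O(\eta+|Z|)\big)dt+dM^A,$$
where $M^A$ has predictable variation growing at rate at most $C/(n\eta^2)$. Since $\|\cdot\|_*\le C\|\cdot\|_1$, we conclude that
$$\mathbb E\|dA-a\|_*+\mathbb E\|\hat b-b\|_*\le C(\rho+\eta). \tag{15}$$
Projection onto $\mathcal B$ is a contraction, so (15) also holds for $\tilde a$ and $\tilde b$.

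**Step 5: The gradient.** Write $a=(y_1-\tilde bKy_1)+(\tilde b-b)x_1$. The equation for $\tilde D$ gives
$$\langle\tilde D,a\rangle=T\tau+\langle\tilde Dx_1,\tilde b-b\rangle .$$
Substituting into (6) gives the exact identity
$$T(\hat\tau-\tau)=\langle\tilde D,dA-a\rangle+\langle\tilde D\tilde x_1,\hat b-b\rangle+\langle\tilde D(x_1-\tilde x_1),\tilde b-b\rangle. \tag{16}$$
Since $\tilde a,\tilde b\in\mathcal B$, Gronwall's inequality shows that $\tilde D$, $\tilde x_1$ and $x_1$ are bounded and Lipschitz, with deterministic constants.

The cosine coefficients of a Lipschitz function $g$ satisfy $\sum_i(1+i)^2g_i^2\le C(\|g\|_\infty+\|g'\|_\infty)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$|\langle g,\mu\rangle|\le C\|g\|_2^{1/4}\big(\|g\|_\infty+\|g'\|_\infty\big)^{3/4}\|\mu\|_* . \tag{17}$$
This bound holds pathwise, so it applies to the data-dependent weights in (16). Together with (15), it proves Proposition 1. ∎

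### 6.2 Proof of Theorem 1: lower bound

Extend $\bar q$ by zero outside $[0,T]$, and write $\mathcal F\bar q$ for its Fourier transform. Define
$$W_n(\omega)=\min\{(1+|\omega|)^{2\beta+1},n\}.$$

**Proposition 2 (Information bound).** *Suppose that every path of $\bar q$ that the design can produce satisfies*
$$\int W_n(\omega)(1+|\omega|)^{-2r}|\mathcal F\bar q(\omega)|^2d\omega\le\mathcal I .$$
*Then every estimator has $\sup_{\Lambda^\beta}\mathbb E|\hat\tau-\tau|\ge c(1+\mathcal I)^{-1/2}$.*

The idea is to compare a market with no congestion response to one with a small response. We disguise the slow part of the response as a change in baseline demand, while the fast part is lost in sampling noise. The disguise must be causal, because the design is adaptive.

**Step 1: Two priors.** Let $\mathsf W$ be a two-sided Brownian motion, and let
$$G(t)=\int_{-\infty}^tg_\beta(t-s)\,d\mathsf W(s),\qquad g_\beta(t)=\frac{t^{\beta-1/2}e^{-t}}{\Gamma(\beta+1/2)}.$$
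The Laplace transform of $g_\beta$ is $(1+z)^{-\beta-1/2}$. By Lemma 3, we can fix $\sigma>0$ such that the event
$$\mathcal A=\Big\{\sup_{[0,T]}|\sigma G|\le1,\ \ \sigma G\in\mathcal N^\beta\Big\}$$
has probability at least $0.99$.

Let $\varphi$ be smooth, with $\varphi(y)=y$ on $[-1,1]$, $|\varphi|\le2$, $|\varphi'|\le1$ and $|\varphi''|\le2$. Put $x^G=x_{\rm in}+K(5+\sigma G)$. For $|\delta|\le1$, define
$$\lambda_{\delta,G}(t,x,q)=5+\varphi\big(\sigma G(t)+\delta(x-x^G(t))\big)-(q-p).$$
These functions take values in $[2,8]$. On $\mathcal A$ they belong to $\Lambda^\beta$, with
$$y_0=5+\sigma G,\qquad x_0=x^G,\qquad a=-1,\qquad b=\delta .$$
On $\mathcal A$ the gradient is thus a number $\tau_\delta$ that does not depend on $G$. If $|\delta|\|k\|_1\le1/2$, the Neumann series for (3) gives
$$|\tau_\delta-\tau_0|\ge\frac{|\delta|}T\int_0^TK1\,dt-2\delta^2\|k\|_1^2 . \tag{18}$$
Fix $\delta_0\le\min\{1,1/(2\|k\|_1)\}$ so small that the right side is at least $c|\delta|$ for all $|\delta|\le\delta_0$.

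Let $\mathbb P_\delta$ be the law of the data when $G$ is drawn first and demand is $\lambda_{\delta,G}$. We will show that, for $|\delta|\le\delta_0$,
$$\operatorname{TV}(\mathbb P_0,\mathbb P_\delta)\le0.01+C(\mathcal K+\sqrt{\mathcal K}),\qquad\mathcal K=\delta^2(h_n+\mathcal I). \tag{19}$$

**Step 2: A causal decomposition.** Work under the joint law $\mathbb P$ of everything when $\delta=0$. Let $M$ now denote the compensated version of $N/n$. Define, on the whole line,
$$Z^\circ=-k*\bar q+(K\,dM+\xi)\mathbf 1_{[0,T]}.$$
On $[0,T]$, we have $X-x^G=Z^\circ$ until $|\sigma G|$ first exceeds $1$.

Consider the transfer function
$$F(z)=\Big[1-\Big(\frac{h_nz}{1+h_nz}\Big)^m\Big]^m .$$
On $\operatorname{Re}z\ge0$, it satisfies $|F(z)|\le C\min\{1,|h_nz|^{-m}\}$ and $|1-F(z)|\le C\min\{1,|h_nz|^m\}$. Since $n=h_n^{-(2\beta+1)}$ and $m>\beta+1$,
$$(1+|\omega|)^{2\beta+1}|F(i\omega)|^2+n|1-F(i\omega)|^2\le CW_n(\omega). \tag{20}$$

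Let $\mathcal Lk$ be the Laplace transform of $k$. Let $\theta$ be the result of applying to $Z^\circ$ the filter with transfer function
$$\frac{\delta\,(1+z)^{\beta+1/2}F(z)}{\sigma\,(1-\delta\,\mathcal Lk(z))}.$$
This function is analytic in the right half-plane and is $O((1+|z|)^{\beta+1/2-m})$ there. By the Paley–Wiener theorem, the filter has a square-integrable kernel supported on $[0,\infty)$. So $\theta$ is continuous and adapted, and it vanishes before time zero. Writing $FZ^\circ$ for the filtered process, we see that $H=\sigma g_\beta*\theta$ satisfies
$$H-\delta\,k*H=\delta FZ^\circ . \tag{21}$$

By (20) and Plancherel's theorem,
$$\mathbb E\big[\|\theta\|_2^2+n\delta^2\|(1-F)Z^\circ\|_2^2\big]\le C\delta^2\,\mathbb E\int W_n|\mathcal FZ^\circ|^2\le C\mathcal K. \tag{22}$$
For the last step, the term $k*\bar q$ contributes at most $C\mathcal I$. By Lemma 2, the noise contributes at most
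$$C\sum_{R=1,2,4,\dots}\frac{\min\{R^{2\beta+1},n\}}{nR}\le Ch_n .$$

**Step 3: Change of measure.** Use the filtration generated by $\mathsf W$ and the marked arrivals, with the seed and all service randomness included at time zero. Let $\theta'$ equal $\theta$ until $\int_0^t\theta^2$ reaches $1$, and $0$ afterwards. Let $G'$ be built from $\mathsf W'=\mathsf W-\int_0^\cdot\theta'$ in the way that $G$ is built from $\mathsf W$.

By Girsanov's theorem for Brownian motion and marked point processes (Jacod and Shiryaev, 2003, Chapter III), there is a measure $\mathbb Q$ with the following properties.

- It agrees with $\mathbb P$ at time zero.
- The process $\mathsf W'$ is a $\mathbb Q$-Brownian motion.
- Joining and leaving customers have intensities $n\lambda_{\delta,G'}\,\nu_t(dq)$ and $n(B-\lambda_{\delta,G'})\,\nu_t(dq)$.

The density is a true martingale because $\int\theta'^2\le1$, the intensities are bounded, and their ratios are bounded above and below. These characteristics determine the law of the system, so the data have law $\mathbb P_\delta$ under $\mathbb Q$.

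Let $\vartheta$ be the minimum of $T$, the first time $|\sigma G|>1$, and the time at which $\int_0^t\theta^2$ reaches $1$. Before $\vartheta$, we have $\sigma G'=\sigma G-H$ and $x^{G'}=x^G-KH$. By (21),
$$\sigma G'+\delta(X-x^{G'})=\sigma G+\delta(1-F)Z^\circ .$$
So the two demand functions, evaluated along the path, differ by at most $|\delta(1-F)Z^\circ|$.

Both joining probabilities lie in $[2/B,1-2/B]$. The Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q$ up to time $\vartheta$ is therefore at most
$$\tfrac12\mathbb E\|\theta\|_2^2+Cn\delta^2\,\mathbb E\|(1-F)Z^\circ\|_2^2\le C\mathcal K .$$
Markov's inequality and (22) give $\mathbb P(\vartheta<T)\le0.01+C\mathcal K$. For any event $E$ determined by the data, $E\cap\{\vartheta=T\}$ is determined by time $\vartheta$. Pinsker's inequality thus gives
$$\mathbb P(E)\le\mathbb Q(E)+C\sqrt{\mathcal K}+\mathbb P(\vartheta<T),$$
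which proves (19).

**Step 4: Testing.** Take $\delta=-c_1(1+\mathcal I)^{-1/2}$, with $c_1\le\delta_0$ so small that (19) is at most $1/2$. Consider the test that picks whichever of $\tau_0,\tau_\delta$ is nearer to $\hat\tau$. Its two error probabilities sum to at least $1/2$. Discarding $\mathcal A^c$ costs at most $0.02$. Hence, for some $\lambda\in\Lambda^\beta$, we have $|\hat\tau-\tau|\ge|\tau_\delta-\tau_0|/2$ with probability at least $0.24$. With (18), this proves Proposition 2. ∎

**Conclusion of the proof of Theorem 1.** For any design, $\|\bar q\|_2^2\le T\zeta^2$. Also
$$\sup_\omega W_n(\omega)(1+|\omega|)^{-2r}\le\max\{1,nh_n^{2r}\}.$$
So we may take $\mathcal I=C(1+\rho_n^{-2})$, which gives the lower bound $c\min\{1,\rho_n\}$.

For the remaining term, compare the two demand functions
$$5-(q-p)\qquad\text{and}\qquad5-(q-p)-w^2\sin\big((q-p)/w\big),\qquad0<w\le\tfrac12 .$$
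Both lie in $\Lambda^\beta$ and have $b=0$. Their gradients differ by $w$. Under any design, the Kullback–Leibler divergence between them is at most $Cnw^4$. Taking $w=cn^{-1/4}$ and testing as above gives the lower bound $cn^{-1/4}$. ∎

### 6.3 Proof of Theorem 2

The assumptions give $\rho\sim1/(\eta\sqrt n)\to0$, $\eta=o(\rho)$, $h\to0$ and $\zeta\sqrt n\to\infty$.

The map $(a,b)\mapsto(D,x_1)$ is continuous from $(\mathcal B,\|\cdot\|_*)^2$ to the supremum norm. Indeed, $\|\cdot\|_*$-convergence in $\mathcal B$ implies weak convergence in $L^2$. The solutions are uniformly Lipschitz, and any uniform limit point solves the limiting equations, whose solution is unique.

By (15), it follows that $\tilde D\to D$ and $\tilde x_1\to x_1$ uniformly, in probability. Let $v=v_{Dx_1}$. Combining (13) and (15)–(17),
$$T(\hat\tau-\tau)=\int D\,dM^A+\int v\,dM+\int vy_0\,dt+\int vP\,\Xi\,dt+o_p(\rho).$$
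The third term is $O_p(h^{\beta+1/2}/\eta)=o_p(\rho)$ by (14).

In the fourth term, $vP$ is bounded by $C/\eta$ and integrates to zero on each block. By Lemma 2, the contribution of $\xi$ is $O_p(\sqrt{h/n}/\eta)=o_p(\rho)$. The contribution of $K\,d\Delta$ is at most $C\sup|\Delta|/\eta$.

We claim that $\sup|\Delta|=o_p(n^{-1/2})$. The martingales $\sqrt nM^\Delta$ have vanishing jumps and predictable variation growing at a bounded rate, so they are tight with continuous limits. Fix $\epsilon>0$. Since $\zeta\sqrt n\to\infty$, the pairs with $t-s\ge\epsilon$ contribute negative values in (7), with probability tending to one. The other pairs contribute at most the modulus of continuity of $M^\Delta$ at $\epsilon$. Letting $\epsilon\to0$ proves the claim, so the fourth term is $o_p(\rho)$.

Let $\tilde N^\pm$ be the compensated counts. The first two terms equal
$$\frac2n\sum_\pm\int\Big(v\pm\frac D\eta\Big)d\tilde N^\pm .$$
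The intensity of $N^\pm$ is $\frac n4(y_0+O(\eta+|Z|))$. The predictable variation of this martingale at time $T$ is therefore $T^2\sigma_n^2+o_p(\rho^2)$, where
$$\sigma_n^2=\frac2{nT^2}\int_0^T\Big(v^2+\frac{D^2}{\eta^2}\Big)y_0\,dt .$$
This quantity is deterministic, because $v^2$ does not depend on the signs. It is of exact order $\rho^2$, because $y_0\ge1/B$ and $D$ is continuous with $D(T)=1$. The jumps are $O(1/(n\eta))=o(\rho)$. The martingale central limit theorem (Rebolledo, 1980) now gives $(\hat\tau-\tau)/\sigma_n\Rightarrow\mathcal N(0,1)$.

Finally, $\eta\|v_{\tilde D\tilde x_1}-v\|_\infty\le C\|\tilde D\tilde x_1-Dx_1\|_\infty\to0$ in probability. For uniformly bounded deterministic functions $g_n$, we also have $\int g_n\,dY-\int g_ny_0\,dt\to0$ in probability. Hence $\hat\sigma/\sigma_n\to1$ in probability. ∎

### 6.4 Proof of Theorem 3

The first claim is Proposition 2 with $\mathcal I=0$.

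For the second, use $\lambda_{\delta,G}$ with $G\equiv0$, so that $y_0$, $a$ and $b$ are constant. Under $\delta=0$ we have $X-x^G=K\,dM+\xi$. The Kullback–Leibler divergence is then at most
$$Cn\delta^2\,\mathbb E\|K\,dM+\xi\|_2^2\le C\delta^2 .$$
Take $\delta$ to be a small constant and use (18).

For the third, take $\delta=-\delta_0$ in (19). Since $\mathcal K=\delta_0^2h_n\to0$, the testing step applies for all large $n$. The function $K1$ is nondecreasing, so $T^{-1}\int_0^TK1\ge\int_0^1K1$ for $T\ge1$. When $k$ is integrable, $\delta_0$ and the lower bound (18) can therefore be chosen independently of $T\ge1$. ∎

### 6.5 Proof of Theorem 4

We have $\|\bar q(\cdot+s)-\bar q\|_2^2\le C\zeta^2\min\{1,Ss\}$. By (23) below, the Fourier energy of $\bar q$ above frequency $R\ge1$ is at most $C\zeta^2\min\{1,S/R\}$. We may thus apply Proposition 2 with
$$\mathcal I=C\zeta^2\sum_{R=1,2,4,\dots}\min\{R^{2\beta+1},n\}\,R^{-2r}\min\{1,S/R\}.$$

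If $\beta<r$, the sum is at most $S\sum_RR^{2\beta-2r}\le CS$. This proves the first claim.

If $\beta>r-1/2$, use $\min\{1,S/R\}\le(S/R)^\alpha$. The sum is then at most
$$nh_n^{2r}(Sh_n)^\alpha\sum_R\min\big\{(h_nR)^{2\beta+1-2r-\alpha},(h_nR)^{-2r-\alpha}\big\}\le Cnh_n^{2r}(Sh_n)^\alpha,$$
because $2\beta+1-2r-\alpha>0$. So $\mathcal I\le C\rho_n^{-2}(Sh_n)^\alpha$, which proves the second claim. ∎

## References

*Augmented truncated policy gradients for quickback experiments* (2026). arXiv:2612.32477.

Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. *Management Science.*

Ciesielski, Z., Kerkyacharian, G. and Roynette, B. (1993). Quelques espaces fonctionnels associés à des processus gaussiens. *Studia Mathematica.*

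Delattre, S., Fournier, N. and Hoffmann, M. (2016). Hawkes processes on large networks. *Annals of Applied Probability.*

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika.*

Farias, V., Li, A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. arXiv:2206.02371.

Glynn, P., Johari, R. and Rasouli, M. (2020). Adaptive experimental design with temporal interference: a maximum likelihood approach. *NeurIPS.*

Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.

Jacod, J. and Shiryaev, A. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Johari, R., Li, H., Liskovich, I. and Weintraub, G. (2022). Experimental design in two-sided platforms: an analysis of bias. *Management Science.*

Johari, R., Peng, T. and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.

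Li, S., Johari, R., Kuang, X. and Wager, S. (2023). Experimenting under stochastic congestion. arXiv:2302.12093.

Ljung, L. (1999). *System Identification: Theory for the User*, 2nd ed. Prentice Hall.

Mehra, R. (1974). Optimal input signals for parameter estimation in dynamic systems: survey and new results. *IEEE Transactions on Automatic Control.*

Munro, E., Wager, S. and Xu, K. (2021). Treatment effects in market equilibrium. arXiv:2109.11647.

Pankratev, S. (2026). Powerful switchback experiments – or not? arXiv:2606.03012.

Rebolledo, R. (1980). Central limit theorems for local martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete.*

Shirani, S. and Bayati, M. (2023). Causal message passing for experiments with unknown and general network interference. arXiv:2311.08340.

Utkin, V. (1977). Variable structure systems with sliding modes. *IEEE Transactions on Automatic Control.*

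Wager, S. and Xu, K. (2021). Experimenting in equilibrium. *Management Science.*

## Appendix A: Additional Proofs

### A.1 Lemmas

**Lemma 1 (Local approximation).** *If $g\in\mathcal N^\beta$ and $|g|\le B$, then $\operatorname{avg}d_j(g)^2\le Ch^{2\beta}$ and $\operatorname{avg}d_j(Kg)^2\le Ch^{2\beta+2}$.*

*Proof.* Suppose that $\Phi\in L^2(\mathbb R)$ has Fourier energy at most $C(1+R)^{-2\kappa}$ above each frequency $R\ge0$, where $0<\kappa<m$. Split $\Phi$ at frequency $1/h$. The high part has squared norm at most $Ch^{2\kappa}$. Summing over dyadic frequency bands shows that the $m$th derivative of the low part has squared norm at most $Ch^{2\kappa-2m}$. Taylor expansion of the low part on each block then gives $\operatorname{avg}d_j(\Phi)^2\le Ch^{2\kappa}$.

Write $g=c+\Phi$ as in the definition of $\mathcal N^\beta$. The constant satisfies $|c|\le C$ because $g$ is bounded. Taking $\kappa=\beta$ proves the first claim. For the second, on $[0,T]$,
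$$Kg(t)=c\,K1(t)+(k*\Phi)(t)-\int_{-\infty}^0k(t-s)\Phi(s)\,ds .$$
The first and last terms have bounded $m$th derivatives. The middle term satisfies the condition above with $\kappa=\beta+1$, since $|\hat k(\omega)|\le C/(1+|\omega|)$. ∎

**Lemma 2 (Noise).** *Let $M$ be a martingale starting at zero whose predictable variation grows at rate at most $C/n$. Then $K\,dM$ is a noise process. Moreover, any noise process $\Xi$, extended by zero, satisfies*
$$\mathbb E\operatorname{avg}\min_{c\in\mathbb R}|\Xi-c|_j^2\le\frac{Ch}n,\qquad\mathbb E\int_{|\omega|\ge R}|\mathcal F\Xi|^2\le\frac C{n(1+R)} .$$

*Proof.* Integration by parts gives $K\,dM(t)=k(0)M(t)+\int_0^tk'(t-s)M(s)\,ds$. The first term satisfies (2). So does the second, whose derivative has mean square at most $C/n$.

Next,
$$\min_c|\Xi-c|_j^2=\frac1{2h^2}\iint_{I_j^2}\big(\Xi(t)-\Xi(t')\big)^2dt\,dt'.$$
Averaging over $j$ and using (2) gives the first bound.

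For $|\omega|\ge R$, the average of $|e^{i\omega s}-1|^2$ over $s\in[0,2/R]$ is at least $1$. Hence every $g\in L^2(\mathbb R)$ satisfies
$$\int_{|\omega|\ge R}|\hat g|^2\le CR\int_0^{2/R}\|g(\cdot+s)-g\|_2^2\,ds . \tag{23}$$
The two bounds in (2) together give $\mathbb E\|\Xi(\cdot+s)-\Xi\|_2^2\le Cs/n$ on the whole line. This proves the second bound for $R\ge1$. For $R<1$ it follows from Plancherel's theorem. ∎

The next fact is of a classical type (Ciesielski, Kerkyacharian and Roynette, 1993). We include a short proof.

**Lemma 3 (Gaussian paths).** *The process $G$ has a continuous version. Almost surely, $\sigma G\in\mathcal N^\beta$ for all sufficiently small $\sigma>0$.*

*Proof.* The process $G$ is stationary and Gaussian, with spectral density proportional to $(1+\omega^2)^{-\beta-1/2}$. Continuity follows from Kolmogorov's criterion.

Let $\chi\in C_c^\infty(\mathbb R)$ equal one on $[0,T]$. Let $E_i$ be the squared norm of the projection of $\chi G$ onto the frequencies $2^i\le|\omega|<2^{i+1}$, and let $\Sigma_i$ be the covariance operator of this projection. Multiplication by $\chi$ is bounded on the Sobolev space $H^{-\beta-1/2}$. Therefore
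$$\|\Sigma_i\|\le C2^{-i(2\beta+1)},\qquad\mathbb E|\mathcal F(\chi G)(\omega)|^2\le C(1+|\omega|)^{-2\beta-1}.$$
It follows that
$$\mathbb EE_i=\operatorname{tr}\Sigma_i\le C2^{-2i\beta},\qquad\operatorname{Var}E_i=2\operatorname{tr}\Sigma_i^2\le C2^{-4i\beta-i}.$$
By Chebyshev's inequality and the Borel–Cantelli lemma, $\sup_i2^{2i\beta}E_i<\infty$ almost surely. Summing over $i$ gives the tail bound that defines $\mathcal N^\beta$, with a finite random constant. ∎

### A.2 Details for Example 1 and Remark 1

Let $t_i$ be the $i$th admission time. Let $c_i(t)$ indicate that this customer is at a designated station $t$ time units later, and set $c_i=k=0$ on negative times. Then
$$\xi(t)=\frac1n\sum_{i:\,t_i\le T}(c_i-k)(t-t_i).$$
The path $c_i$ is independent of $t_i$ and of all earlier customers, so for each $t$ the summands are martingale differences in $i$. This gives $\mathbb E\xi(t)=0$ and $\mathbb E\xi(t)^2\le\mathbb EN(T)/n^2\le C/n$. Burkholder's inequality gives $\mathbb E\xi(t)^4\le C/n^2$.

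The same orthogonality bounds the second expression in (2) by
$$\frac{\mathbb EN(T)}{n^2}\ \mathbb E\int_{-s}^{T-s}\big(c_1(t+s)-c_1(t)\big)^2dt .$$
This is at most $Cs/n$, because $c_1$ has a finite expected number of jumps on $[0,T]$.

For Remark 1, run the system at the constant price $p$. Gronwall's inequality gives $\mathbb EZ(t)^4\le C/n^2$ for $Z=X-x_0$. Let $\ell_t$ be the score of the admission process up to time $t$ with respect to the price. It has mean zero, and $\mathbb E\ell_t^2\le Cn$.

Put $g(t)=\partial_q\mathbb E_q\lambda(t,X(t),q)|_{q=p}$, so that the exact gradient is $T^{-1}\int_0^Tg$. A Taylor expansion and the Cauchy–Schwarz inequality give
$$g(t)=\mathbb E\,\partial_q\lambda(t,X(t),p)+\mathbb E\big[\lambda(t,X(t),p)\,\ell_t\big]=a(t)+b(t)\,\mathbb E[Z(t)\ell_t]+O(n^{-1/2}).$$
Since $\mathbb E_q\xi(t)=0$ for every $q$, we have $\mathbb E[Z(t)\ell_t]=\partial_q\mathbb E_qX(t)|_{q=p}=Kg(t)$. Thus $g=a+bKg+O(n^{-1/2})$. Gronwall's inequality gives $g=y_1+O(n^{-1/2})$ uniformly on $[0,T]$, and the claim follows from (4). ∎
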